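# The Price of Outer Constraints in Stochastic Coupon Probing

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic coupon probing, a firm adaptively offers coupons to users with random thresholds and, within a budget, maximizes a monotone submodular function of the users who accept. Tang's model allows at most $K$ offers per user, and its restricted version also forbids returning to a user. We ask what these outer constraints cost. Let $\rho_K=1-1/U(K)$, where $U(K)$ is the expected number of uniform $[0,1]$ variables needed for their sum to exceed $K$. In the restricted problem, $K$ offers retain a $\rho_K$ fraction of the utility of unlimited offers on every instance. In the general problem, where offers may be interleaved arbitrarily, the same holds as coupons become small relative to the budget. The constant is tight for every $K$. With small coupons, forbidding returns alone retains at least $3/4$ of the optimum, which beats the $1-1/e$ given by the correlation gap.

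## 1 Introduction

A firm that recruits seed users with coupons would like to pay each of them the smallest coupon she accepts. It can do so by raising its offer in small steps, but users tolerate only a few promotions. Tang [1] models this by a cap of $K$ offers per user, and designs a policy that also probes each user only in consecutive rounds. That work takes $K$ as given. A firm choosing $K$ needs to know how much influence the cap gives up.

Let $\mathrm{OPT}_K$ be the optimal expected utility with at most $K$ offers per user. Let $\mathrm{CON}_K$ be the optimum when the offers to each user must also be consecutive. We write $K=\infty$ for no cap, and $o(1)$ for a term that vanishes with the ratio of the largest coupon to the budget. For all monotone submodular utilities we prove the following.

- $\mathrm{CON}_K\ge\rho_K\,\mathrm{CON}_\infty$, for coupons of any size (Theorem 1).
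- $\mathrm{OPT}_K\ge(\rho_K-o(1))\,\mathrm{OPT}_\infty$ (Theorem 2).
- Neither bound can be improved for any $K$ (Theorem 3).
- $\mathrm{CON}_\infty\ge(3/4-o(1))\,\mathrm{OPT}_\infty$ (Theorem 4).

| $K$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $\rho_K$ | $1-\frac1e\approx0.632$ | $1-\frac1{e^2-e}\approx0.786$ | $0.850$ | $0.906$ | $0.952$ |

The tight instances have identical users and additive utility. So in the small-coupon limit, submodularity and interleaving add nothing to the worst-case price of the cap.

Rounding a concave relaxation cannot prove this, because even $\mathrm{OPT}_\infty$ may be only $1-1/e$ of the relaxed value. We instead simulate the optimal unconstrained policy. The difficulty is that this policy may return to a user many times, after her marginal value has dropped, and it does not reveal how high it will eventually go.

Our results compare optimal policies and make no claim about running time. Section 2 reviews related work and Section 3 gives the model. Section 4 treats the cap, Section 5 treats consecutive probing, and Section 6 concludes. Table 1 lists the main symbols.

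**Table 1: Symbol table.**

| Notation | Meaning |
|---|---|
| $I(S)$, $B$ | utility of the seed set $S$, and the budget |
| $\theta_v$ | smallest coupon that user $v$ accepts |
| $d_j$, $\Delta_j$, $u_j$ | $j$-th possible value of $\theta_v$, its probability, and $\Pr[\theta_v\le d_j]$ |
| $g(s)$ | price level at clock time $s$ |
| $m_j$ | worth of a user at her $j$-th request |

## 2 Related Work

Two lines of work are closest to ours. The first is adaptive seeding and stochastic probing. Following Kempe, Kleinberg and Tardos [2], influence is modeled as a monotone submodular function. Tang and Yuan [3] study adaptive discounts without a cap. Tang [1] adds the cap and gives a consecutive policy with a ratio of about $0.03$ to $\mathrm{OPT}_K$ for arbitrary coupons. With small coupons, relaxation methods reach the correlation gap $1-1/e$ [4, 5]. The same constant bounds the commitment gap under matroid constraints [6]. Adaptivity gaps [7, 8] measure the cost of a different restriction, namely ignoring feedback.

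The second is budget-feasible procurement [9]. For additive utilities in large markets, Anari, Goel and Nikzad [10] show that the best truthful mechanism obtains exactly $1-1/e$ of the full-information optimum; see also [11]. For submodular utilities they obtain $1/2$ of that benchmark, which is stronger than ours. Balkanski and Hartline [12] show that single posted prices obtain $1-1/e$ of the Bayesian optimal mechanism for submodular utilities in large markets. The additive large-market case of our results with $K=1$ is essentially due to [10]. We know of no earlier determination of $\mathrm{OPT}_K/\mathrm{OPT}_\infty$ in the worst case for $K\ge2$, or for submodular utilities at any $K$.

We borrow several ideas. For $K=1$, our random ladder is the allocation rule of [10] and the minimax-regret price of Bergemann and Schlag [13]. Prices proportional to marginal values, Lagrangian relaxation and simulated answers are standard. The loss of $1/4$ in Section 5 parallels the additive prophet inequality of Hill and Kertz [14]. Lemma 8 adapts the field-of-extremals argument from the calculus of variations.

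## 3 Preliminaries and Problem Formulation

### 3.1 Submodular Functions and the Renewal Function

The utility $I$ is monotone and submodular, with $I(\emptyset)=0$. Write $I(X\mid S)=I(S\cup X)-I(S)$. If $T$ is built one element at a time and $\mu_v$ is the marginal value of $v$ when it is added, then
$$I(T)=\sum_{v\in T}\mu_v,\qquad I(S)\ge\sum_{v\in S}\mu_v\quad\text{for all }S\subseteq T.\tag{1}$$

For $r\ge0$, let $U(r)$ be the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $r$. Put $U(r)=0$ for $r<0$. Conditioning on the first variable gives
$$U(r)=1+\int_{r-1}^rU(z)\,dz\qquad(r\ge0).\tag{2}$$
On $[0,\infty)$ the function $U$ is continuous and strictly increasing, $U(0)=1$, and $U'(r)=U(r)-U(r-1)$ at non-integers. It is classical [15] that
$$U(K)=\sum_{j=0}^{K}\frac{(-1)^j(K-j)^je^{K-j}}{j!}=2K+\frac23+o_{K\to\infty}(1).$$

### 3.2 Models

We use the model of [1]. There is a finite set of users and a finite set of positive coupon values, the largest being $c_{\max}$. User $v$ accepts a coupon $c$ exactly when $c\ge\theta_v$, where $\theta_v$ is a coupon value or $\infty$. The $\theta_v$ are independent, with known distributions.

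A policy, possibly randomized, makes offers one at a time and observes the answers. A user who accepts becomes a seed, is paid her coupon, and receives no further offer. The *cost* is the total payment. To *offer the price* $p$ means to offer the largest coupon not exceeding $p$, if there is one. This is accepted exactly when $\theta_v\le p$, and costs at most $p$.

For a given user, let $d_1<d_2<\cdots$ be the finite values in the support of $\theta_v$. Put $\Delta_j=\Pr[\theta_v=d_j]>0$, $u_j=\Pr[\theta_v\le d_j]$ and $u_0=0$.

A deterministic policy is *ascending* if it offers each user $d_1,d_2,\dots$ in order, without skipping. When there is no cap, any offer $c$ can be replaced by the run of all untried $d_j\le c$. This keeps the seed set and does not raise the cost. Hence some optimal uncapped policy is ascending.

### 3.3 Problem Formulation

We keep the problem names of [1].

> **P.A** (value $\mathrm{OPT}_K$). Maximize the expected utility of the seed set, with cost at most $B$ almost surely and at most $K$ offers per user.
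>
> **P.B** (value $\mathrm{CON}_K$). The same, with all offers to any one user made in consecutive rounds.

**A Toy Example.** Take two users $a,b$, with utility $1$ if at least one is a seed. Each threshold is $h$, $1/2$ or $\infty$ with probabilities $1/4,1/2,1/4$, where $h$ is tiny. Making the offers $(a,h),(b,h),(a,\frac12),(b,\frac12)$ until one is accepted gives utility $15/16$ at expected cost at most $1/4+h$.

A consecutive policy must finish with one user first. From the other user alone, its expected utility minus cost is at most $1/2$. Conditioning on whether the first user has threshold $h$, its expected utility minus cost is therefore at most $\frac14+\frac34\cdot\frac12=\frac58$.

Now take $n$ independent pairs, add their utilities, and set $B=n(1/4+2h)$. The law of large numbers gives $\mathrm{OPT}_2\ge(15/16-o(1))n$. The bound $5/8$ applies to each pair after conditioning on all the others, so $\mathrm{CON}_\infty\le 5n/8+B=(14/16+2h)n$. Thus consecutive probing can lose $1/15$ of the optimum even with small coupons.

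## 4 Coupon Probing with $K$ Offers

**Overview.** Both of our policies use one random ladder of $K$ prices. ALG I solves P.B by applying the ladder to the opportunity cost of a coupon. ALG II addresses P.A by spreading the ladder over a simulated run of an unconstrained policy. We then enforce the budget and give a matching upper bound.

Fix $K$ and write $\rho=\rho_K$. For $s\ge0$ define
$$w(s)=\frac{U(K-s)}{U(K)},\qquad g(s)=1-w(s).$$
On $[0,K]$, $g$ increases strictly and continuously from $0$ to $\rho$. For $s>K$, $w(s)=0$.

**Lemma 1.** *Let $m,z\ge0$ and let $t$ be uniform on $(0,1)$. Let $\ell$ be the first of the levels $mg(t),mg(t+1),\dots,mg(t+K-1)$ that is at least $z$. Then*
$$\mathbb E\big[(m-\ell)\mathbf 1\{\ell\text{ exists}\}\big]=(\rho m-z)_+.$$

*Proof.* Both sides vanish if $m=0$ or $z>\rho m$. Otherwise write $z=mg(s)$ with $s\in[0,K]$. The first point of $t+\mathbb Z$ at or after $s$ is uniform on $[s,s+1)$. By (2), the expectation is
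$$m\int_s^{s+1}w=m\Big(w(s)-\frac1{U(K)}\Big)=\rho m-z.\qquad\square$$

### 4.1 ALG I

Let $v$ be the first user probed by an optimal deterministic consecutive policy without a cap, and let $m=I(\{v\})$. Consider two values of $\mathrm{CON}_\infty$ on the remaining users:

- $C_0$, for utility $I$ and budget $B$;
- $C(c)$, for utility $I(\cdot\mid v)$ and budget $B-c$, where $c\le B$.

The opportunity cost $k(c)=C_0-C(c)$ is nondecreasing in $c$, and it is nonnegative by submodularity.

*Step 1:* Draw the levels of Lemma 1. For each level $\ell$ in turn, offer $v$ the largest coupon $c\le B$ with $\rho k(c)\le\ell$, if there is one. Stop when she accepts.

*Step 2:* Recurse on the remaining users, with the residual utility and budget.

**Theorem 1.** *On every instance, $\mathrm{CON}_K\ge\rho_K\,\mathrm{CON}_\infty$.*

*Proof.* ALG I is feasible for P.B. We use induction on the number of users; the claim is trivial when $\mathrm{CON}_\infty=0$. The uncapped policy either leaves $v$ for good or pays her at least $\theta_v$. Hence
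$$\mathrm{CON}_\infty\le C_0+\mathbb E\big[(m-k(\theta_v))_+\mathbf 1\{\theta_v\le B\}\big].$$
Under ALG I, a user with $\theta_v\le B$ accepts at the first level $\ell\ge\rho k(\theta_v)$, and her coupon $c$ satisfies $\rho k(c)\le\ell$. By induction, the expected total utility is then at least $m+\rho C(c)\ge\rho C_0+m-\ell$. If she does not accept, it is at least $\rho C_0$. Lemma 1 with $z=\rho k(\theta_v)$ shows that ALG I obtains at least $\rho$ times the bound above. $\square$

### 4.2 ALG II

This induction fails for P.A, where the benchmark may return to $v$. We replace it by an online problem for a single user.

A *rule* receives requests $j=1,2,\dots$, where request $j$ stands for the benchmark's offer of $d_j$. The request carries a *worth* $m_j$, revealed only then, and $m_1\ge m_2\ge\cdots\ge0$. The rule may make real offers, and then reports "accept" or "reject". Requests may stop at any time, and they stop after a reported acceptance. For a fixed sequence of worths, put
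$$b_j=\mathbb E\big[(m_j-\text{payment})\,\mathbf 1\{\text{the user really accepts during request }j\}\big].$$
For $\alpha\in(0,1]$, the rule is *$\alpha$-faithful* if the following hold for every such sequence.

- **(F1)** Acceptance is reported at request $j$ with unconditional probability $\Delta_j$.
- **(F2)** A real acceptance during request $j$ is reported at that request and costs at most $m_j$.
- **(F3)** $\sum_{j\le J}b_j\ge\sum_{j\le J}(\alpha m_j-d_j)\Delta_j$ for every $J$.

The *ladder rule* draws $t$ uniformly from $(0,1)$ once, and keeps a clock $s$ that starts at $0$. It handles request $j$ as follows.

*Step 1:* If $d_j\ge\rho m_j$, go to Step 3. Once this inequality holds, it holds at all later requests.

*Step 2:* Advance the clock with current price
$$p(s)=\max\{m_jg(s),\,d_j\},$$
and offer this price whenever $s-t$ is an integer. Let $u(s)$ be the probability, over $t$ and $\theta_v$, that some offer up to time $s$ is accepted. Halt the clock when $u(s)=u_j$ or $s=K$.

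*Step 3:* Report "accept" if the user really accepted. Let $a_j\le\Delta_j$ be the probability of this event. If she did not and $a_j<\Delta_j$, report "accept" with probability $(\Delta_j-a_j)/(1-u_{j-1}-a_j)$. Otherwise report "reject".

The function $u$ is continuous. The clock schedule depends on the worths and the known distribution, but not on the realized $t$ or $\theta_v$. The coin in Step 3 is used only after real offers have ended for good.

**Lemma 2.** *The ladder rule makes at most $K$ offers and is $\rho$-faithful.*

*Proof.* The bound on the number of offers, (F1) and (F2) follow from the construction. Requests skipped in Step 1 have $b_j=0\ge\rho m_j-d_j$. So it suffices to prove (F3) when $\gamma_j:=d_j/m_j<\rho$ for all $j\le J$. The $\gamma_j$ are increasing.

Call $p(s)/m_j=\max\{g(s),\gamma_j\}$ the *relative price* during request $j$. For $y\in[0,1]$, let $N(y)$ be the probability of a real acceptance during the first $J$ requests at relative price at most $y$.

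We compare with a reference experiment. There, a user with $\theta_v=d_j$ and $j\le J$ accepts the first of $g(t),\dots,g(t+K-1)$ that is at least $\gamma_j$, and other users never accept. Let $\tilde N(y)$ be the probability of acceptance at a level at most $y$. We claim that $N(y)\ge\tilde N(y)$.

Let $i\le J$ be the last index with $\gamma_i\le y$; if there is none, $\tilde N(y)=0$. Clearly $\tilde N(y)\le u_i$. Let $s_y=\max\{s\le K:g(s)\le y\}$.

- *Case A: request $i$ ends before time $s_y$.* It then ends with $u(s)=u_i$, and all relative prices so far are at most $y$. Hence $N(y)\ge u_i$.
- *Case B: otherwise.* Each time $s\in(0,s_y]$ belongs to some request $h\le i$, so its relative price is at most $y$. Moreover, $\gamma_j\le g(s)$ implies $d_j\le p(s)$. Indeed, $d_j\le d_h$ if $j\le h$, and $d_j=\gamma_jm_j\le g(s)m_h$ if $j>h$. So every pair $(t,\theta_v)$ that accepts by time $s_y$ in the reference experiment really accepts by then.

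This proves the claim. Since payments are at most prices, Lemma 1 gives
$$\sum_{j\le J}\frac{b_j}{m_j}\ge\int_0^1N(y)\,dy\ge\int_0^1\tilde N(y)\,dy=\sum_{j\le J}(\rho-\gamma_j)\Delta_j.$$
The same holds for every smaller $J$, so the numbers $r_j=b_j/m_j-(\rho-\gamma_j)\Delta_j$ have nonnegative prefix sums. The $m_j$ are nonincreasing, so summation by parts gives $\sum_{j\le J}m_jr_j\ge0$. This is (F3). $\square$

We now define ALG II for any $\alpha$-faithful rule. Its inputs are an ascending policy $\pi$ and a multiplier $\lambda_v>0$ for each user. It simulates $\pi$, keeping the set $T$ of users with a reported acceptance. When $\pi$ offers $d_j$ to $v$, ALG II sends $v$'s rule a request of worth $I(v\mid T)/\lambda_v$ and returns the report to $\pi$. Submodularity makes the worths nonincreasing. The real seed set $S$ is contained in $T$. Let $\mu_v$ be the marginal value of $v$ when she joins $T$.

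Let $\omega$ be the transcript of reports. A given transcript fixes all the requests, so it occurs exactly when one event per user occurs. That event depends only on the user's own threshold, multiplier and randomness. By (F1), its probability is the same as under $\pi$, whatever $\lambda_v$ is. We conclude the following.

**(P)** *The transcript has the same law as under $\pi$ and is independent of the multipliers. If the multipliers are independent, the users' real outcomes are independent given $\omega$.*

When all multipliers equal $\lambda$, define
$$A_\lambda=\mathbb E\Big[\sum_{v\in S}\mu_v\,\Big|\,\omega\Big],\qquad P_\lambda=\mathbb E[\text{real cost}\mid\omega].$$
For a user $v$ who joins $T$ at her request $j$, put $X_v=\lambda(b_j/\Delta_j-\alpha m_j+d_j)$. Writing $\mathrm{cost}(\omega)$ for the cost of $\pi$, we have
$$\sum_{v\in T}X_v=A_\lambda-\lambda P_\lambda-\alpha I(T)+\lambda\,\mathrm{cost}(\omega),\qquad|X_v|\le\mu_v+\lambda d_j.\tag{3}$$
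The second statement holds because $0\le b_j\le m_j\Delta_j$ by (F2).

**Lemma 3.** *If $\kappa>0$ and always $\kappa|X_v|\le1/2$, then $\mathbb E\prod_{v\in T}(1-\kappa X_v)\le1$.*

*Proof.* For each user let $H_j=\lambda\sum_{i\le j}\big(b_i-(\alpha m_i-d_i)\Delta_i\big)$, which is nonnegative by (F3). Give her the factor $1+\kappa H_j/(1-u_j)$ after $j$ reported rejections, and the factor $1-\kappa X_v$ after a reported acceptance.

A request changes only one factor. Given the transcript before the user's request $j$, the expectation of her new factor is at most
$$\frac{\Delta_j-\kappa(H_j-H_{j-1})+(1-u_j)+\kappa H_j}{1-u_{j-1}}=1+\frac{\kappa H_{j-1}}{1-u_{j-1}},$$
with equality unless $u_j=1$. The product of the factors is therefore a positive supermartingale starting at $1$. Users outside $T$ end with factors at least $1$. $\square$

### 4.3 Putting It All Together

**Theorem 2.** *If $c_{\max}\le\varepsilon B$, then*
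$$\mathrm{OPT}_K\ge\big(\rho_K-O(\varepsilon^{1/30})\big)\,\mathrm{OPT}_\infty,$$
*with an absolute implied constant. If both problems require the budget only in expectation, the ratio is at least $\rho_K$ for coupons of any size.*

The exponent is not optimized. The theorem follows from Lemma 2 and the next statement, which we use again in Section 5.

**Proposition 1.** *Let $\mathcal P$ be the class of $K$-offer policies or the class of uncapped consecutive policies. Let $R(b)$ be the optimal utility in $\mathcal P$ with budget $b$. Suppose ALG II lies in $\mathcal P$ when run with some $\alpha$-faithful rule. If $c_{\max}\le\varepsilon B$, then $R(B)\ge(\alpha-O(\varepsilon^{1/30}))\,\mathrm{OPT}_\infty$. For budgets in expectation, the ratio is at least $\alpha$ for coupons of any size.*

We first prove the statement for budgets in expectation. Letting $\kappa\to0$ in Lemma 3 gives $\mathbb E\sum X_v\ge0$. The unconstrained optimum is a mixture of ascending policies. So by (1) and (3), for every $\lambda>0$ some policy in $\mathcal P$ satisfies
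$$\mathbb E[I(S)]+\lambda\big(B-\mathbb E[\text{cost}]\big)\ge\alpha\,\mathrm{OPT}_\infty.$$
Linear programming duality over the finitely many deterministic policies without repeated offers now gives the claim.

A hard budget needs more work, because the right multiplier depends on the transcript. We guess the multiplier, which succeeds with a small probability, and then show that this is enough.

Write $Z=\mathrm{OPT}_\infty$. We may assume that $Z>0$ and that $\varepsilon$ is below a small absolute constant. Both classes $\mathcal P$ are closed under mixing, stopping early, and replacing a user by a simulated copy.

**Lemma 4.** *If $B/2\le b\le b'$, then $R(b)\ge(b/b'-O(\varepsilon^{1/3}))R(b')$.*

*Proof.* Keep each user independently with probability $\beta=(1-\varepsilon^{1/3})b/b'$. Run the optimal policy for $b'$, simulating the users not kept. Halt if real spending exceeds $b-\varepsilon B$.

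Condition on the transcript of the unhalted run, with seed set $T$. It is independent of the kept set. By (1), the kept seeds have expected utility at least $\beta I(T)$. Their cost has mean at most $(1-\varepsilon^{1/3})b$ and variance at most $2\varepsilon b^2$. By Chebyshev's inequality we halt with probability $O(\varepsilon^{1/3})$, and halting loses at most $I(T)$. $\square$

In Lemmas 5–7 we also assume that $I(\{v\})\le\varepsilon Z$ for all $v$. Put $\eta=\varepsilon^{1/9}$ and $\bar I=\min\{I,Z\}$, which is monotone and submodular.

**Lemma 5.** *The seed set $T$ of an optimal ascending policy satisfies $\Pr[I(T)\ge(1-\eta)Z]\ge\eta^2/3$.*

*Proof.* We show that after any history the expected further gain is at most $Z$. The continuation faces users conditioned on their earlier rejections. For such a user the conditional distribution function satisfies $\tilde u_j\le u_j$.

A fresh user can imitate her. When the continuation offers $d_j$, make the offer with probability $(\tilde u_j-\tilde u_{j-1})/(u_j-\tilde u_{j-1})$, and otherwise record a rejection. Inductively, the event that $\theta_v\le d_j$ and she has not yet accepted has probability $u_j-\tilde u_{j-1}$. So she accepts $d_j$ with probability $\tilde u_j-\tilde u_{j-1}$, as required.

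Thus the set $T'$ of future seeds has the law of the seed set of a feasible policy for the original instance. By submodularity, the expected further gain is at most $\mathbb E I(T')\le Z$.

Expanding $I(T)^2=(\sum\mu_v)^2$ in the order of acceptance gives
$$\mathbb E I(T)^2\le\varepsilon Z^2+2Z^2\le3Z^2.$$
The lemma follows from the Paley–Zygmund inequality. $\square$

**Lemma 6.** *Let $B\le B'\le2B$. Suppose a policy in $\mathcal P$, run without a budget, achieves $\bar I(S)\ge z$ at cost at most $B'$ with probability $q>0$. Then*
$$R(B'+2\eta B)\ge z-\frac Z\eta\sqrt{8\varepsilon/q}.$$

*Proof.* Let $L=Z/(\eta B)$ and $Y=\bar I(S)-L(\text{cost}-B')_+$. Let $Q(h)$ be the largest expected final value of $Y$ achievable in $\mathcal P$ from history $h$. For an offer of $c$ to $v$, made when the seed set is $S$,
$$-Lc\le Q(h,\text{accept})-Q(h,\text{reject})\le\bar I(v\mid S).$$
For the left inequality, after an acceptance follow the best continuation for a rejection, simulating $v$. This loses no utility and costs at most $c$ more. For the right inequality, after a rejection follow the best continuation for an acceptance. This costs less and loses at most $\bar I(v\mid S)$.

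Stop the given policy once its cost exceeds $B'$, which leaves its success event unchanged. Along its run $Q$ is a supermartingale. Hence $Y\le Q(\emptyset)+M$, where $M$ is the sum of the centered increments of $Q$. These increments are orthogonal, so
$$\mathbb EM^2\le\mathbb E\sum_{\text{accepted }(v,c)}\big(\bar I(v\mid S)+Lc\big)^2\le(\varepsilon Z+L\varepsilon B)(Z+3LB)\le\frac{8\varepsilon Z^2}{\eta^2}.$$
On success, $M\ge z-Q(\emptyset)$. Therefore $Q(\emptyset)\ge z-(Z/\eta)\sqrt{8\varepsilon/q}$.

Finally, take a policy attaining $Q(\emptyset)$ and stop it once its cost reaches $B'+\eta B$. The stopped runs would have had $Y\le0$, and the others have $I(S)\ge Y$. The new policy has expected utility at least $Q(\emptyset)$ and never spends more than $B'+2\eta B$. $\square$

**Lemma 7.** *$R(B)\ge(\alpha-O(\eta))Z$.*

*Proof.* Run ALG II on an optimal ascending policy, computing worths and the $\mu_v$ from $\bar I$. Let $n_0=\lceil1/\eta\rceil$ and $\lambda_i=i\eta Z/B$. Write $A_i,P_i$ for $A_{\lambda_i},P_{\lambda_i}$.

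*Good transcripts.* For $1\le i\le n_0$ we have $\lambda_iB\le2Z$. So (3) gives $|X_v|\le3\varepsilon Z$ and $\sum|X_v|\le3Z$. Apply Lemma 3 with $\kappa=\eta/(18\varepsilon Z)$, using $1-x\ge e^{-x-x^2}$ for $|x|\le1/2$. Markov's inequality yields
$$\Pr\Big[\sum X_v\le-\eta Z\Big]\le e^{-\kappa\eta Z+9\kappa^2\varepsilon Z^2}=e^{-\eta^2/(36\varepsilon)}.$$
By Lemma 5, (3) and a union bound, with probability at least $\eta^2/4$ the transcript satisfies
$$A_i\ge(\alpha-2\eta)Z+\lambda_i(P_i-B)\tag{4}$$
for all $1\le i\le n_0$. Call such a transcript *good*. Let index $n_0+1$ stand for making no real offers and simulating all reports. Then $A_{n_0+1}=P_{n_0+1}=0$, and (4) holds for this index too, because $\lambda_{n_0+1}B\ge Z$.

*A suitable mixture.* For a good transcript there are $i\le n_0$ and $\beta\in[0,1]$ with
$$\beta P_i+(1-\beta)P_{i+1}\le B,\qquad\beta A_i+(1-\beta)A_{i+1}\ge(\alpha-3\eta)Z.\tag{5}$$
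If $P_1\le B$, take $i=1$ and $\beta=1$. Otherwise take $i$ with $P_i>B\ge P_{i+1}$, and choose $\beta$ to make the first inequality tight. The second then follows by averaging (4), since $(\lambda_{i+1}-\lambda_i)B=\eta Z$.

For every index, $0\le A_i\le Z$, and (F2) gives $P_i\le A_i/\lambda_i\le B/\eta$. So changing $\beta$ by at most $\eta^2$ changes the two left sides of (5) by at most $\eta B$ and $\eta Z$.

*Guessing.* Consider the policy that draws $i\in\{1,\dots,n_0\}$ and $\beta\in[0,1]$ uniformly. It gives each user index $i$ with probability $\beta$ and index $i+1$ otherwise, independently, and runs ALG II. By (P), the guess is independent of the transcript. For a good transcript, it has the right $i$ and is within $\eta^2$ of the right $\beta$ with probability at least $\eta^2/n_0$.

Given such a transcript and guess, $\sum_{v\in S}\mu_v$ and the real cost are sums of independent terms. Their variances are at most $\varepsilon Z^2$ and $2\varepsilon B^2$. By Chebyshev's inequality and (1), with conditional probability at least $1/2$,
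$$\bar I(S)\ge(\alpha-5\eta)Z\qquad\text{and}\qquad\text{cost}\le(1+2\eta)B.$$
The overall success probability is $q=\Omega(\eta^5)$. Since $\varepsilon=\eta^9$, Lemma 6 gives $R((1+4\eta)B)\ge(\alpha-O(\eta))Z$. Lemma 4 completes the proof. $\square$

*Proof of Proposition 1 for hard budgets.* It remains to remove the assumption on singleton values. Let $\zeta=\varepsilon^{1/30}$ and $\tau=\zeta^{10}=\varepsilon^{1/3}$.

Start with $S_0=\emptyset$. While $|S_0|<1/\tau^2$ and some unprobed user has $I(v\mid S_0)>\tau Z$, offer her $c_{\max}$, and add her to $S_0$ if she accepts. This phase costs at most $2\tau B$.

Let $Z'$ be the unconstrained optimum on the unprobed users, with utility $I(\cdot\mid S_0)$ and budget $B$. Submodularity gives $Z'\le Z$. We also have
$$Z\le\mathbb E[I(S_0)+Z'].\tag{6}$$
Indeed, every probed user whom the optimal policy recruits lies in $S_0$. Given the first phase and the thresholds of the probed users, that policy acts as a feasible policy on the others, whose distributions are unchanged.

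If $|S_0|\ge1/\tau^2$, then $I(S_0)\ge Z/\tau$, so $Z'\le\tau I(S_0)$ and we stop. We also stop if $Z'\le\zeta Z$. Otherwise all remaining marginal values are at most $\tau Z\le\zeta^9Z'$. Lemma 7 with parameter $\zeta^9$, followed by Lemma 4, then gives a continuation in $\mathcal P$ that gains $(\alpha-O(\zeta))Z'$ with the remaining budget.

In every case the conditional expected utility is at least
$$(1-\tau)I(S_0)+(\alpha-O(\zeta))Z'-\zeta Z.$$
Taking expectations and using (6) proves Proposition 1, and with it Theorem 2. $\square$

### 4.4 Tightness

Let $\xi\in[0,K]$ have distribution function $x(s)=U(s)/U(K)$. Its only atom is at $0$.

**Lemma 8.** *Suppose a user accepts a price exactly when it is at least $g(\xi)$. For every sequence of at most $K$ prices,*
$$\mathbb E\big[(1-\text{accepted price})\,\mathbf 1\{\text{she accepts}\}\big]\le\rho-\mathbb Eg(\xi).$$

*Proof.* We may lower prices above $\rho$ to $\rho$, delete useless offers, and append further ones. So assume the prices are $g(s_1),\dots,g(s_K)$ with $0\le s_1\le\dots\le s_K\le K$, and put $s_0=-1$. Define
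$$D(s)=\int_{(s-1,s]}\big(w(s)-w(r+1)\big)\,dx(r).$$
The integrand is nonnegative for $r>s-1$ and nonpositive for $r\le s-1$. Hence $D(s)$ bounds the same integral over any interval $(s',s]$. The left side of the lemma therefore satisfies
$$\sum_{i=1}^K\int_{(s_{i-1},s_i]}w(s_i)\,dx(r)\le\sum_{i=1}^KD(s_i)+\int_{[0,K]}w(r+1)\,dx(r).\tag{7}$$
Equality holds when $s_i=t+i-1$ with $t\in(0,1)$, because $w(r+1)=0$ for $r>K-1$.

Since $D(s)=\int_{[0,s]}(w(s)-w(r+1))_+\,dx(r)$, the function $D$ is continuous on $[0,K]$. At non-integers, $x'(s)=x(s)-x(s-1)$ and $w'(s)=w(s+1)-w(s)$. Thus
$$D'(s)=\big(w(s)-w(s+1)\big)x'(s)+w'(s)\big(x(s)-x(s-1)\big)=0.$$
So the right side of (7) does not depend on the prices, and every ladder $s_i=t+i-1$ attains it. By Lemma 1, the average value of these ladders is $\rho-\mathbb Eg(\xi)$. $\square$

**Theorem 3.** *For every $K$ and $\delta>0$ there are instances with identical users, $I(S)=|S|$ and $c_{\max}/B$ arbitrarily small, such that $\mathrm{OPT}_K\le(\rho_K+\delta)\,\mathrm{CON}_\infty$.*

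*Proof.* Take coupons $h,2h,\dots,1$, where $1/h$ is an integer. Take $n$ users, each with threshold the smallest coupon that is at least an independent copy of $g(\xi)$. Set $B=n(\mathbb Eg(\xi)+2h)$.

Probe the users one after another in ascending order, stopping if less than $1$ of the budget remains. The mean threshold is at most $\mathbb Eg(\xi)+h$, so everyone is recruited with probability tending to $1$. Hence $\mathrm{CON}_\infty\ge(1-o(1))n$.

Now take any $K$-offer policy. Given its randomness and the other thresholds, a user faces a fixed sequence of at most $K$ prices. Summing Lemma 8 over the users gives
$$\mathbb E|S|\le n\big(\rho-\mathbb Eg(\xi)\big)+\mathbb E[\text{cost}]\le n(\rho+2h).$$
Choose $h$ small and then $n$ large. $\square$

Since $\mathrm{CON}_K\le\mathrm{OPT}_K$ and $\mathrm{CON}_\infty\le\mathrm{OPT}_\infty$, Theorems 1 and 2 are both tight. The proof also covers budgets in expectation.

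## 5 Extension: The Price of Consecutive Probing

We now remove the cap and keep only the ban on returning to a user. By Proposition 1, it suffices to find a faithful rule that visits the user once.

### 5.1 Extended ALG II

The *one-visit rule* differs from the ladder rule in three ways.

- Step 1 is omitted, and the clock ends at $1$.
- During request $j$ the current price is $p(s)=s\,m_j$.
- At time $s=t$, the rule offers all coupons up to $p(s)$ in increasing order.

The halting condition $u(s)=u_j$ and Step 3 are unchanged. A user who accepts is paid exactly $\theta_v$, and ALG II with this rule is a consecutive policy.

**Lemma 9.** *The one-visit rule is $3/4$-faithful.*

*Proof.* (F1) and (F2) hold by construction. Fix $J$, and let $\bar s>0$ be the clock time at the end of request $J$. Each request occupies a half-open interval $(s_{j-1},s_j]$, possibly empty. Let $m(s)$ be the worth in force at time $s$, and put
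$$y=\max_{0<s\le\bar s}\big(s-\tfrac14\big)m(s).$$
The maximum is attained at some right endpoint $s^*$. Write $m^*=m(s^*)$. Since $t$ is uniform,
$$\sum_{j\le J}b_j=\sum_{j\le J}\big(\tfrac34m_j-y\big)a_j+\mathbb E\int_0^{\bar s}\big(\tfrac14m(s)+y-\theta_v\big)\mathbf 1\{\theta_v\le s\,m(s)\}\,ds.\tag{8}$$

If $a_j<\Delta_j$, the clock has reached $1$ by the end of request $j$. In that case $y\ge\frac34m(1)\ge\frac34m_j$. So the first term of (8) is at least $\sum_{j\le J}(\frac34m_j-y)\Delta_j$.

The integrand in the second term is nonnegative, because $s\,m(s)\le y+\frac14m(s)$. Suppose $\theta_v<y$, so that $m^*>0$, and put $z=s^*m^*-\theta_v=\frac14m^*+y-\theta_v$. On $[\theta_v/m^*,s^*]$ we have $m(s)\ge m^*$, so the integrand is at least $z$ there. This interval has length $z/m^*$. The integral is therefore at least
$$z^2/m^*\ge z-m^*/4=y-\theta_v.$$
Hence the second term of (8) is at least $\mathbb E(y-\theta_v)_+\ge\sum_{j\le J}(y-d_j)\Delta_j$. Adding the two bounds gives (F3). $\square$

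### 5.2 Putting It All Together

**Theorem 4.** *If $c_{\max}\le\varepsilon B$, then*
$$\mathrm{CON}_\infty\ge\big(\tfrac34-O(\varepsilon^{1/30})\big)\mathrm{OPT}_\infty,\qquad\mathrm{CON}_K\ge\big(\tfrac34\rho_K-O(\varepsilon^{1/30})\big)\mathrm{OPT}_\infty.$$
*In the first bound, $3/4$ cannot be replaced by a constant above $14/15$.*

*Proof.* The first bound follows from Lemma 9 and Proposition 1. The second follows from the first and Theorem 1. The last claim is the toy example of Section 3.3. $\square$

In particular, with small coupons and any $K\ge3$, P.B retains strictly more than $1-1/e$ of the value of P.A.

## 6 Conclusion

A cap of $K$ offers per user loses a fraction $1/U(K)\approx1/(2K+2/3)$ of the optimal influence in the worst case. This value is exact for consecutive probing, for budgets in expectation, and for general probing in the small-coupon limit. Two questions remain open. We do not know whether $\mathrm{OPT}_K\ge\rho_K\,\mathrm{OPT}_\infty$ holds under a hard budget with large coupons. For consecutive probing with small coupons, we have located the worst-case ratio to $\mathrm{OPT}_\infty$ only between $3/4$ and $14/15$.
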